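# The Statistical Price of Cautious Monotonicity for Deterministic Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier is cautiously monotonic if adding one of its own predictions to the casebase changes none of its predictions. Paulino-Passos and Toni showed how to secure this property in argumentation-based case-based reasoning, and left open its effect on learning. We prove that on some problems the property rules out optimal learning, however it is secured. We consider deterministic binary classifiers that depend only on the set of past cases, with cases drawn independently and labelled without noise. In this setting, every class of VC dimension $d$ can be learnt from $n$ cases with expected error at most $d/n$. For every $d\ge16$ we give a class of VC dimension at most $d$ on which every cautiously monotonic classifier has worst-case expected error $\Omega(\min\{2^{d/6},\log n\}/n)$. Nothing is assumed about the classifier's hypotheses or running time. As a consequence, the largest factor by which cautious monotonicity can raise the minimax error at sample size $n$, over classes that may depend on $n$, lies between $\Omega(\log n/\log\log n)$ and $O(\log n)$.

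## 1 Introduction

*Case-based reasoning* predicts the outcome of a new case from a collection of decided cases. The collection grows over time, and many additions merely confirm what was expected. It is natural to ask that such additions have no effect: a court that rules exactly as precedent predicted should not thereby change the law. In the study of non-monotonic reasoning this requirement is called *cautious monotonicity* (Makinson 1994).

Paulino-Passos and Toni (2020; 2021) formulated the requirement for arbitrary deterministic classifiers, and showed that there it coincides with cut, cumulativity and rational monotonicity. They proved that it fails for *AA-CBR*, the argumentation-based classifier of Čyras, Satoh and Toni (2016). They then repaired that classifier by keeping only its *surprising* cases, obtaining *cAA-CBR*, and left the consequences for learnability to future work. We study the general form of their question: *can a classifier that is moved only by surprises learn as well as any other?*

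The benchmark is well understood. For a class of VC dimension $d$ and noise-free labels, the best possible expected error after $n\geq d$ random cases is of order $d/n$ (Haussler, Littlestone and Warmuth 1994). Returning the first hypothesis that fits the casebase is cautiously monotonic, and loses at most a factor $O(\log n)$ (Blumer et al. 1989). That loss can occur for a badly chosen rule (Auer and Ortner 2007). On some classes it occurs for every rule that must return a member of the class (Daniely and Shalev-Shwartz 2014; Bousquet et al. 2020). These results do not answer our question, because a cautiously monotonic classifier may return any function. For instance, the standard hard class of singletons is learnt at the optimal rate by predicting $0$ on everything that has not been seen with outcome $1$.

The property has relatives in other fields: conservative inference (Angluin 1980), collusion-free teaching (Goldman and Mathias 1996; Kirkpatrick, Simon and Zilles 2019), violator spaces (Gärtner et al. 2008) and stable sample compression (Bousquet et al. 2020). The closest lower bound we know is that of Hanneke and Shaeiri (2026), who show that stable compression may have to retain $\Omega(d^2)$ cases, even with unrestricted hypotheses. Their bound concerns the number of retained cases, whereas ours concerns the error. A different requirement, that the expected error should not increase with $n$, can be imposed with little loss (Bousquet et al. 2022).

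The following example introduces the problem on which we separate cautiously monotonic classifiers from the rest.

**Example 1.** A licence is alternately granted and revoked, and a case lists the dates of these reversals. The outcome is $1$ if the licence was in force on a certain cut-off date, and $0$ otherwise. The cut-off date is the same for all cases, but it is unknown to us.

Suppose that the past cases are $(\{2,7\},1)$ and $(\{4,5\},0)$, so that the possible cut-off dates are $2,3,5,6$. Let these dates vote, with ties resolved as $0$. The vote predicts $1$ for $\{3\}$ and $0$ for $\{5\}$. If the first prediction is confirmed in court, date $2$ is eliminated and the prediction for $\{5\}$ becomes $1$. Voting is therefore not cautiously monotonic. Always following the earliest possible date is.

If cases list at most $s$ dates, this problem has VC dimension $\Theta(\log s)$, so it can be learnt with expected error $O(\log s/n)$. Our main result (Theorem 13) is that every cautiously monotonic classifier has worst-case expected error
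$$\Omega\big(\min\{s^{1/3},\log n\}/n\big).$$
We complement it with cautiously monotonic classifiers of expected error $O(\min\{s,\log(ns)\}/n)$. Thus, on this problem and for large $n$, cautious monotonicity turns a linear dependence on the VC dimension into an exponential one. Taking $s$ of order $\log^3 n$ shows that the general $O(\log n)$ loss is unavoidable up to a factor $\log\log n$.

The lower bound covers cAA-CBR under every specificity order, and minimisation of training mistakes plus a fixed penalty over every hypothesis space. All our results concern deterministic classifiers that take a *set* of cases as input, as in the framework of Paulino-Passos and Toni, and noise-free binary outcomes.

## 2 Background

### 2.1 Non-monotonicity properties of classifiers

Let $X$ be a countable set of *characterisations*. A *case* is a pair $(x,y)\in X\times\{0,1\}$, and a *casebase* is a finite set of cases. A function $f:X\to\{0,1\}$ *fits* $(x,y)$ if $f(x)=y$, and it fits a casebase if it fits all its members. Given a class $\mathcal H$ of such functions, a casebase is *realisable* if some member of $\mathcal H$ fits it.

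A *classifier* $\mathbb C$ assigns a function $\mathbb C_D:X\to\{0,1\}$ to each realisable casebase $D$, and possibly to other casebases. The function $\mathbb C_D$ need not belong to $\mathcal H$.

**Definition 2** (Adapted from Paulino-Passos and Toni 2020). A classifier $\mathbb C$ is *cautiously monotonic on $\mathcal H$* if $\mathbb C_{D\cup\{z\}}=\mathbb C_D$ whenever $D\cup\{z\}$ is realisable and $\mathbb C_D$ fits $z$. A case $z\in D$ is *surprising* if $\mathbb C_{D\setminus\{z\}}$ does not fit it. A casebase is *concise* if all its cases are surprising.

We impose the condition only on realisable casebases, which makes the lower bound stronger.

**Example 3.** Equip $X$ with any partial order and adjoin a least element as the default characterisation. The resulting classifier cAA-CBR is cautiously monotonic on casebases in which no characterisation has two outcomes (Paulino-Passos and Toni 2020), and hence on every class.

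For another example, take any well-ordered family of functions $g$, each with a penalty $r(g)\in\{0,1,2,\dots\}$. Return the first $g$ that minimises $r(g)$ plus the number of past cases that $g$ does not fit. A correctly predicted case leaves the winner's score unchanged and lowers no other score, so this classifier is cautiously monotonic too.

### 2.2 Learning from random cases

A distribution $\mu$ on cases is *realisable* if some member of $\mathcal H$ fits every case in its support. The *error* $\operatorname{err}_\mu(f)$ is the probability of a case that $f$ does not fit. Let $D_n$ be the set of cases obtained in $n$ independent draws from $\mu$, and put
$$\varepsilon(\mathcal H,n)=\inf_{\mathbb C}\ \sup_{\mu\text{ realisable}}\mathbb E\,\operatorname{err}_\mu(\mathbb C_{D_n}).$$
Define $\varepsilon_{\rm cm}(\mathcal H,n)$ in the same way, with the infimum restricted to classifiers that are cautiously monotonic on $\mathcal H$.

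Let $\Pi(j)$ be the largest number of labellings that $\mathcal H$ induces on $j$ characterisations. The *VC dimension* of $\mathcal H$ is the largest $d$ with $\Pi(d)=2^d$. We use the following known results only for comparison with our lower bound.

**Theorem 4.** *Let $\mathcal H$ have finite VC dimension $d$.*

1. *$\varepsilon(\mathcal H,n)\le d/(n+1)$ (Haussler, Littlestone and Warmuth 1994).*
2. *If $d\ge2$, then $\varepsilon(\mathcal H,n)=\Omega(\min\{1,d/n\})$ (Ehrenfeucht et al. 1989).*
3. *Any classifier that returns a member of $\mathcal H$ fitting the casebase has expected error $O(\log(2\Pi(2n))/n)$ on realisable distributions. For $n\ge2$ this gives $O(d\log n/n)$ (Blumer et al. 1989).*

Throughout, the constants in asymptotic notation are absolute.

## 3 Setting the ground

We first formalise Example 1.

**Definition 5.** Let $X_s$ consist of the sets of at most $s$ positive integers, whose elements we call *features*. The *reversal class* is $\mathcal H_s=\{h_u:u=0,1,2,\dots\}$, where
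$$h_u(x)=|\{a\in x:a\le u\}|\bmod 2 .$$

**Lemma 6.** *The class $\mathcal H_s$ has $\Pi(j)\le js+1$, and its VC dimension $d$ satisfies $\lfloor\log_2(s+1)\rfloor\le d\le2\log_2(2s)$.*

*Proof.* The labelling of $j$ characterisations changes only when $u$ reaches one of their at most $js$ features. Hence $2^d\le ds+1\le(d+1)s\le 2^{d/2}\cdot2s$, which gives the upper bound.

If $2^j-1\le s$, let $x_i$ be the set of $u\in\{1,\dots,2^j-1\}$ whose $i$th binary digit differs from that of $u-1$. For $u<2^j$, the value $h_u(x_i)$ is the $i$th digit of $u$. So all labellings of $x_1,\dots,x_j$ occur. ∎

Until the end of Section 5, fix integers
$$M\ge1,\qquad k=2^M,\qquad s\ge126M^3,\qquad n\ge8k^2 .$$
Call a realisable distribution $\mu$ *hard* for $\mathbb C$ if it is supported on at most $2k+1$ cases and
$$\Pr\Big[\operatorname{err}_\mu(\mathbb C_{D_n})\ge\frac M{8n}\Big]\ge\frac1{10}.$$

**Reduction to canonical classifiers.** It will be convenient to take features from an arbitrary linear order $L$. Characterisations over $L$ are subsets of size at most $s$. A casebase over $L$ is *realisable* if there is an initial segment $I$ of $L$ such that $y=|x\cap I|\bmod2$ for all its cases $(x,y)$. This depends only on the relative order of the features, and it agrees with realisability by $\mathcal H_s$ over the positive integers.

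**Definition 7.** A casebase is *small* if it is realisable and has at most $2k+1$ cases. A *canonical classifier over $L$* assigns a function $\mathbb C_D$ to every small casebase $D$ over $L$, in such a way that:

1. $\mathbb C_D$ fits $D$;
2. $\mathbb C_{D\cup\{z\}}=\mathbb C_D$ whenever $D\cup\{z\}$ is small and $\mathbb C_D$ fits $z$;
3. $\mathbb C_D(x)$ is unchanged when the features of $D$ and $x$ are renamed by one strictly increasing map.

The next lemma is a standard use of Ramsey's theorem, as in the lower bounds of Alon et al. (2019).

**Lemma 8.** *Let $\mathbb C$ be cautiously monotonic on $\mathcal H_s$, and let $L$ be a linear order. There is a canonical classifier $\mathbb C'$ over $L$ such that, if $\mathbb C'$ has a hard distribution, then so does $\mathbb C$.*

*Proof.* First modify $\mathbb C_D$ so that it returns the recorded outcome on the characterisations occurring in $D$. This cannot increase the error. It also preserves cautious monotonicity. Indeed, suppose that the modified function fits a case $z\notin D$. Then the characterisation of $z$ does not occur in $D$, so the original function fits $z$ too. Adding $z$ thus changes neither the original function nor its modification. We may therefore assume that $\mathbb C_D$ fits $D$.

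Let $r=(2k+2)s$. Colour each set of $r$ positive integers, identified in increasing order with $\{1,\dots,r\}$, by the table of values $\mathbb C_D(x)$ for small $D$ and characterisations $x$ with features in that set. By Ramsey's theorem, some infinite set $A$ has all its $r$-subsets of the same colour. Every set of at most $r$ elements of $A$ is an initial segment of an $r$-subset of $A$. So, for features in $A$ and small $D$, the value $\mathbb C_D(x)$ depends only on the relative order of the features.

Define $\mathbb C'_D(x)$ by copying $D$ and $x$ into $A$ along any strictly increasing map. The three conditions of Definition 7 follow. A hard distribution for $\mathbb C'$ has small support, and its copy in $A$ is hard for $\mathbb C$. ∎

From now until the end of Section 5, $\mathbb C$ is a canonical classifier over a countable dense linear order $L$. We choose $L$ in Section 5.

**Coinciding predictions.** The second part of the next lemma is the non-clashing condition of Kirkpatrick, Simon and Zilles (2019), known in non-monotonic logic as reciprocity.

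**Lemma 9.**

1. *If $D\subseteq D'$, $D'$ is small and $\mathbb C_D$ fits $D'$, then $\mathbb C_D=\mathbb C_{D'}$.*
2. *If $D\cup D'$ is small, $\mathbb C_D$ fits $D'$ and $\mathbb C_{D'}$ fits $D$, then $\mathbb C_D=\mathbb C_{D'}$.*

*Proof.* For 1, add the cases of $D'\setminus D$ one at a time. For 2, both functions equal $\mathbb C_{D\cup D'}$ by 1. ∎

**References.** A finite subset $Q$ of a linear order divides the remaining points into *$Q$-intervals*. Two characterisations are *$Q$-equivalent* if they have the same intersection with $Q$ and equally many features in each $Q$-interval. We say that $Q$ *supports* $f$ if $f$ takes equal values on $Q$-equivalent characterisations. The existence of least supports goes back to Mostowski (1939); we include the short proof.

**Lemma 10.** *For small $D$, the function $\mathbb C_D$ has a least finite support $\operatorname{Ref}(\mathbb C_D)$, which consists of features of $D$. For every order automorphism $\tau$ of $L$,*
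$$\mathbb C_{\tau D}=\mathbb C_D\circ\tau^{-1}\qquad\text{and}\qquad\operatorname{Ref}(\mathbb C_{\tau D})=\tau\operatorname{Ref}(\mathbb C_D).$$

*Proof.* By Definition 7(3), the features of $D$ support $\mathbb C_D$ and the first identity holds. It remains to show that the intersection of two finite supports $Q,Q'$ is a support, as the second identity then follows from the first.

Let $x,x'$ be $(Q\cap Q')$-equivalent, and match their features in increasing order. Turn $x$ into $x'$ by moving one feature at a time: first those that go down, lowest first, and then those that go up, highest first. No feature passes another, and no move meets $Q\cap Q'$. By density, each move can be divided into steps whose closed range contains at most one point of $Q\cup Q'$. Each step then preserves $Q$-equivalence or $Q'$-equivalence, and hence the value of the function. ∎

We call the elements of $\operatorname{Ref}(f)$ the *references* of $f$.

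## 4 Statistical analysis of cautiously monotonic classifiers

In this section we prove a dichotomy. Either the classifier has a large concise casebase, which yields a hard distribution, or it must be able to fit casebases that are only locally realisable. The first half is the coupon collector argument familiar from lower bounds for proper learning (see Bousquet et al. 2020).

**Lemma 11.** *If some small concise casebase has more than $k$ cases, then there is a hard distribution.*

*Proof.* Let $D=\{z_0,\dots,z_q\}$ be concise, with $k\le q\le2k$. Define $p$ by $(1-p)^n=1/(2q)$. Since $(q+1)\ln(2q)\le8k^2\le n$, we have
$$\frac{\ln(2q)}{2n}\le p\le\frac{\ln(2q)}n\le\frac1{q+1}.$$
Give probability $p$ to each of $z_1,\dots,z_q$, and the remainder, which is at least $p$, to $z_0$.

Any two given cases are both missing from $D_n$ with probability at most $(1-2p)^n\le1/(2q)^2$. So, for each $i\ge1$,
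$$\Pr[D_n=D\setminus\{z_i\}]\ge\frac1{2q}-\frac q{(2q)^2}=\frac1{4q}.$$
These $q$ events are disjoint. On each of them the missing case is mispredicted, so the error is at least $p\ge\ln(2k)/(2n)\ge M/(8n)$. ∎

**Lemma 12.** *Suppose that every small concise casebase has at most $k$ cases. Let $\Delta$ be a casebase all of whose subsets of size at most $2k+1$ are realisable. Then there is $B\subseteq\Delta$ with $|B|\le k$ such that $\mathbb C_B$ fits $\Delta$.*

*Proof.* We use induction on $|\Delta|$. If $|\Delta|\le k$, take $B=\Delta$. Otherwise, for each $z\in\Delta$, let $B_z$ be the set that the induction hypothesis gives for $\Delta\setminus\{z\}$.

If $|\Delta|\le2k+1$, then $\Delta$ is not concise, so $\mathbb C_{\Delta\setminus\{z\}}$ fits $\Delta$ for some $z$. By Lemma 9(1), this function is $\mathbb C_{B_z}$.

If $|\Delta|>2k+1$, then $\binom{|\Delta|}2>k|\Delta|$. Hence there are distinct $z,z'$ with $z'\notin B_z$ and $z\notin B_{z'}$. Now $\mathbb C_{B_z}$ fits $B_{z'}$, $\mathbb C_{B_{z'}}$ fits $B_z$, and $B_z\cup B_{z'}$ is small. By Lemma 9(2), the two functions coincide. This one function fits both $\Delta\setminus\{z\}$ and $\Delta\setminus\{z'\}$, so it fits $\Delta$. ∎

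The casebase $\Delta$ may be unrealisable and far larger than $n$. This does no harm, since the classifier is applied only to its small subsets.

## 5 The price of cautious monotonicity

**Theorem 13.** *Let $M\ge1$, $s\ge126M^3$ and $n\ge2^{2M+3}$ be integers. For every deterministic classifier $\mathbb C$ that is cautiously monotonic on $\mathcal H_s$, there is a finitely supported realisable distribution $\mu$ such that*
$$\Pr\Big[\operatorname{err}_\mu(\mathbb C_{D_n})\ge\frac M{8n}\Big]\ge\frac1{10}.$$
*In particular, $\varepsilon_{\rm cm}(\mathcal H_s,n)\ge M/(80n)$.*

The proof occupies this section. By Lemmas 8 and 11, we may assume that $\mathbb C$ is canonical and that the hypothesis of Lemma 12 holds. We proceed in three steps.

1. We build a large, locally realisable casebase. Lemma 12 gives a function $f$, learnt from at most $k$ cases, that fits all of it.
2. If the references of $f$ come from many different cases, we obtain a hard distribution.
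3. Otherwise, we use cautious monotonicity to confine the references to few regions of the line. Then $f$ must fit two cases with opposite outcomes that it cannot tell apart, which is absurd.

Step 3 is the main difficulty, since a single case can supply as many as $s$ references. We assign costs to cases, and insert cheaper cases later, right next to the features of the dearer ones. If the references were spread out, then the training cases could be shifted in both directions, and each shifted case would be in the casebase or look like a cheaper member of it. Lemma 9(2) forbids this.

**Parameters.** Put
$$\lambda=2M+2,\quad N=2^\lambda,\quad m=Ms,\quad E=m+s,\quad W=(s+1)E+2,$$
$$T=sW(\lambda+1),\qquad K=ks(s+1)^T,\qquad R=5^{K+1}(E+1).$$
Since $2M\le k$, we have
$$2M(2k+1)\le3k^2<N.\tag{1}$$

**The order.** We build a linear order out of terms, in the manner of Ehrenfeucht and Mostowski (1956). Let $U_0=\{0,\dots,N\}\times\mathbb Q$, ordered lexicographically. For $t=1,\dots,T$, obtain $U_t$ from $U_{t-1}$ by adding a point
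$$\langle t,p,a,r\rangle\qquad\text{for all }p\subseteq U_{t-1}\text{ with }|p|\le s,\ \ a\in p,\ \ r\in\mathbb Q .$$
The *parent* of this point is $a$. The new points with parent $a$ are placed above $a$ and below every element of $U_{t-1}$ that exceeds $a$. Among themselves they are ordered first by $p$, lexicographically as increasing sequences, and then by $r$. The points with given $t,p,a$ form an interval of $U_t$, which we call a *fibre*.

Let $U=U_T$, and take $L=U\times\mathbb Q$ with the lexicographic order. This order is countable and dense.

The *ancestors* of a point of $U$ are the point itself, its parent, and so on down to its *root* $(c,b)\in U_0$. We call $c$ the *zone* of the point and $b$ its *offset*. Two properties follow by induction from the construction.

- **(A)** The map $\pi_t:U\to U_t$ that sends a point to its nearest ancestor in $U_t$ is weakly increasing.
- **(B)** Every order automorphism $\sigma$ of $U_j$ extends to one of $U$ by the rule $\sigma\langle t,p,a,r\rangle=\langle t,\sigma p,\sigma a,r\rangle$ for $t>j$.

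Next we single out finite subsets of $U$. Let $G_0$ consist of the points $(c,b)$ with $b$ an integer and $|b|\le R+E$. Let $G_t$ consist of $G_{t-1}$ and the points $\langle t,p,a,r\rangle$ with $p\subseteq G_{t-1}$, $r$ an integer and $|r|\le R$.

**The casebase.** For $1\le v\le N$, *boundary $v$* separates zones $v-1$ and $v$. A case $(x,y)$ over $U$ is *wrong at $v$* if the number of its features in zones below $v$ has parity different from $y$. It *spills at* a zone if it is wrong at a boundary of that zone. It is *admissible* if $x\subseteq G_T$, $1\le|x|\le s$, and it is wrong at no more than $2M$ boundaries.

The *weight* of a zone $0<c<N$ is $w(c)=\lambda-\nu$, where $2^\nu$ is the largest power of two dividing $c$. Put $w(0)=w(N)=0$. In an admissible case, a feature with root $(c,b)$ has *height*
$$\begin{cases}|b|&\text{if }|b|\le E\text{ and the case does not spill at }c,\\ sE+1+\max\{|b|-R,0\}&\text{otherwise.}\end{cases}$$
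Heights are less than $W$. The *cost* of the feature is its height plus $Ww(c)$. The cost of a case is the sum of the costs of its features, so it is an integer in $[0,T)$. The *stage* of the case is $T$ minus its cost. Thus cheaper cases have later stages.

For $p\subseteq U_{t-1}$ with $|p|\le s$, write $p^t=\{\langle t,p,a,0\rangle:a\in p\}$. Define
$$\Gamma=\{(p^t,y):(p,y)\text{ is admissible of stage }t\text{, and }p\subseteq G_{t-1}\}.$$
The features of $p^t$ have the same roots as those of $p$, so $(p^t,y)$ is also admissible of stage $t$. Distinct cases of $\Gamma$ share no feature: a feature determines $t$ and $p$, and $p$ determines $y$ because $N>4M$.

The *copies* of a case $(x,y)$ over $U$ are the $k+1$ cases $(x\times\{i\},y)$ over $L$, for $i=0,\dots,k$. Let $\Gamma^*$ be the finite set of all copies of cases of $\Gamma$. We have the following.

- **(C)** Any set of at most $2k+1$ cases $(x\times\{i\},y)$ with $i\in\mathbb Q$ is realisable, provided that each $(x,y)$ is wrong at no more than $2M$ boundaries.

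Indeed, by (1) there is a boundary at which none of these cases is wrong, and the zones below it give the required initial segment.

By (C) and Lemma 12, there is $B^*\subseteq\Gamma^*$ with $|B^*|\le k$ such that $f=\mathbb C_{B^*}$ fits $\Gamma^*$. Let $B$ consist of the cases of $\Gamma$ that have a copy in $B^*$. A point $a\in U$ is a *mark* if $(a,i)$ is a reference of $f$ for some $i$. Let $P$ be the set of marks; they are all features of $B$. A case of $\Gamma$, or a zone, is *marked* if it contains a mark.

**Many marked cases.**

**Lemma 14.** *If at least $M$ cases are marked, then there is a hard distribution.*

*Proof.* Take distinct marked cases $(x_j,y_j)$, for $j=1,\dots,M$. Each has a copy that contains a reference. Since $|B^*|\le k$, each also has a copy that contains none. So there are $i_j$ and $e_j\in\{-1,1\}$ such that copy $i_j$ is of the first kind and copy $i_j-e_j$ is of the second. Put
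$$z_j=(x_j\times\{i_j\},y_j)\in B^*,\qquad z_j'=(x_j\times\{i_j+e_j/2\},y_j).$$

For $J\subseteq\{1,\dots,M\}$, choose an automorphism $\tau_J$ of $L$ as follows. It preserves first components. It sends $(a,i_j)$ to $(a,i_j+e_j/2)$ whenever $j\in J$ and $a\in x_j$. It fixes every other point whose second component is an integer. Then $\tau_JB^*$ is $B^*$ with $z_j$ replaced by $z'_j$ for $j\in J$. Let $f_J=\mathbb C_{\tau_JB^*}=f\circ\tau_J^{-1}$.

For $j\in J$ and $a\in x_j$, the point $\tau_J^{-1}(a,i_j)$ lies strictly between $(a,i_j)$ and $(a,i_j-e_j)$. Hence $\tau_J^{-1}(x_j\times\{i_j\})$ is $\operatorname{Ref}(f)$-equivalent to $x_j\times\{i_j-e_j\}$, on which $f$ takes the value $y_j$. So $f_J$ fits $z_j$.

The casebase $B^*_J=B^*\cup\{z_j':j\in J\}$ is small by (C), and Lemma 9(1) gives $\mathbb C_{B^*_J}=f_J$. By Lemma 10, $f_J$ has a reference among the features of $z'_j$ exactly when $j\in J$. The functions $f_J$ are therefore distinct. By cautious monotonicity, $f_J$ cannot fit $z'_j$ when $j\notin J$.

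Give each $z_j'$ probability $1/n$, and spread the remainder evenly over $B^*$. This distribution is realisable and is supported on at most $2k$ cases. Some case of $B^*$ is missing from $D_n$ with probability at most $ke^{-n/(2k)}\le1/32$. The number $Y\le M$ of missing cases $z_j'$ has mean $M(1-1/n)^n\ge M/4$, so $\Pr[Y\ge M/8]\ge1/7$. When $B^*\subseteq D_n$, the error is $Y/n$. Finally, $1/7-1/32>1/10$. ∎

It remains to derive a contradiction from the assumption that **fewer than $M$ cases are marked**. We make this assumption for the rest of the section. In particular, $|P|\le m$.

**Accepted cases.** Say that $f$ *accepts* a case over $U$ if it fits all its copies. Thus $f$ accepts every case of $\Gamma$. If $x,x'\subseteq U\setminus P$ are $P$-equivalent, then $x\times\{i\}$ and $x'\times\{i\}$ are $\operatorname{Ref}(f)$-equivalent. So $f$ accepts $(x,y)$ exactly when it accepts $(x',y)$.

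Call a point of $U$ *clear* if it is not an ancestor of any mark. A clear point is, in particular, not a mark.

**Lemma 15.** *Let $(q,y)$ be admissible of stage $t$. If its features are clear and belong to $G_{t-1}$, then $f$ accepts it.*

*Proof.* The case $(q^t,y)$ is in $\Gamma$. Let $a\in q$ and $a'=\langle t,q,a,0\rangle$. For every mark $b$ we have $\pi_{t-1}(b)\ne a=\pi_{t-1}(a)=\pi_{t-1}(a')$. By (A), $a$ and $a'$ lie strictly on the same side of $b$. So $q$ and $q^t$ avoid $P$ and are $P$-equivalent. ∎

**Lemma 16.** *Let $\sigma$ be an automorphism of $U$ that preserves zones. If $f$ accepts every case of $\sigma B\cup\sigma^{-1}B$, then $\sigma$ fixes every mark.*

*Proof.* Let $\tau(a,i)=(\sigma a,i)$. By assumption, $f$ fits $\tau B^*$. It also fits $\tau^{-1}B^*$, which means that $\mathbb C_{\tau B^*}=f\circ\tau^{-1}$ fits $B^*$. The union $B^*\cup\tau B^*$ is small by (C), so Lemma 9(2) gives $\mathbb C_{\tau B^*}=f$. By Lemma 10, $\tau$ permutes the finite set $\operatorname{Ref}(f)$. Being increasing, it fixes that set pointwise. ∎

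**Shifts.** We now prepare the automorphisms to which Lemma 16 will be applied. Let $F$ be the least subset of $U$ that contains the features of $B$, and that includes $p$ whenever it contains a point $\langle t,p,a,r\rangle$. A point of $U_t$ generates at most $(s+1)^t$ points in this way, so $|F|\le K$. Also $F\cap U_t\subseteq G_t$ for every $t$. Since $F$ is closed under taking ancestors, every point outside $F$ is clear.

The *index* of a point is its last entry: $b$ for $(c,b)$, and $r$ for $\langle t,p,a,r\rangle$. The $K+1$ intervals $[\rho,4\rho]$ with $\rho=5^i(E+1)$ and $0\le i\le K$ are disjoint. Fix one that contains the absolute value of no index of a point of $F$. Then $E<\rho$ and $4\rho<R$.

Let $\varphi$ be an increasing bijection of $\mathbb Q$ that is the identity outside $(-4\rho,4\rho)$ and satisfies $\varphi(r)=r+2\rho$ on $[-3\rho,\rho]$. If $r$ is the index of a point of $F$, there are two possibilities:

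- $|r|>4\rho$, and $\varphi^{\pm1}(r)=r$;
- $|r|<\rho$, and $\varphi^{\pm1}(r)=r\pm2\rho$. This is an integer with absolute value in $(\rho,3\rho)$, so it is not the index of any point of $F$.

A *shift at level $t\ge1$* applies $\varphi$ or $\varphi^{-1}$ to the indices on each of some fibres in $U_t\setminus U_{t-1}$, and fixes the rest of $U_t$. A *shift at level $0$* does the same on one zone of $U_0$. In either case we extend it to $U$ by (B).

Shifts preserve zones, and the inverse of a shift is a shift. Shifts at positive levels also preserve roots. By the two possibilities above, and induction on $j$, every shift maps $F\cap U_j$ into $G_j$ for all $j$. This gives:

- **(D)** Let $\sigma$ be a shift at a level below $t$, and let $z=(p^t,y)\in B$. Then $\sigma z=((\sigma p)^t,y)$ is admissible and $\sigma p\subseteq G_{t-1}$. If $\sigma z$ has the same cost as $z$, then $\sigma z\in\Gamma$.

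**Marks near the boundaries.** Let $a$ be a mark in the case $z\in B$. Call $a$ *exposed* if there is a clear point $g\in G_0$ in the same zone such that:

- no mark lies strictly between $g$ and $a$, and
- replacing $a$ by $g$ lowers the cost of $z$.

**Lemma 17.** *Each case contains at most one exposed mark.*

*Proof.* Suppose that $z=(p^t,y)\in B$ contains distinct exposed marks $a_1,a_2$, with witnesses $g_1,g_2$. The features of $z$ lie in distinct fibres. Let $\sigma$ be a shift at level $t$ on exactly these fibres. Choose the directions so that $\sigma$ moves $a_1$ towards $g_1$, while $\sigma^{-1}$ moves $a_2$ towards $g_2$.

The other cases of $B$ of stage at most $t$ are fixed by $\sigma^{\pm1}$. Those of later stages are mapped into $\Gamma$ by (D), since roots are preserved. So $f$ accepts all their images.

The features of $\sigma z$ belong to $G_t$ and have index $\pm2\rho$, so they are clear. The fibre of $a_1$ is an interval of $U_t$ that does not contain $g_1$. Hence $\sigma a_1$ lies strictly between $g_1$ and $a_1$, and therefore in the same $P$-interval as $g_1$.

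Replace $\sigma a_1$ by $g_1$ in $\sigma z$. The resulting case is admissible and cheaper than $z$, so its stage exceeds $t$. Its features are clear and belong to $G_t$. By Lemma 15, $f$ accepts it, and hence accepts $\sigma z$. The same argument with $a_2$ and $g_2$ shows that $f$ accepts $\sigma^{-1}z$.

By Lemma 16, $\sigma$ fixes $a_1$, a contradiction. ∎

Call a zone *special* if it is $0$ or $N$, or contains an exposed mark, or some marked case spills at it. Call the other zones *ordinary*. By Lemma 17 there are at most $M$ exposed marks, and each marked case spills at no more than $4M$ zones. So there are at most $2+M+4M^2\le7M^2$ special zones.

**Lemma 18.**

1. *In a zone with no exposed mark, every mark has offset in $[-R-m,R+m]$.*
2. *In an ordinary zone, every mark has offset in $[-m,m]$.*

*Proof.* For 1, suppose that zone $c$ has a mark with offset greater than $R+m$. There are at most $m$ marks, so one of the $m+1$ points $(c,R),\dots,(c,R+m)$ is clear. Call it $g$, and let $a$ be the least mark above $g$. By (A), and because $g$ is clear, $a$ lies in zone $c$ and has a larger offset than $g$. Replacing $a$ by $g$ lowers the height of that feature and changes no other height. So $a$ is exposed.

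For 2, suppose that an ordinary zone $c$ has a mark with offset greater than $m$. Choose a clear $g$ among $(c,0),\dots,(c,m)$, and define $a$ as before. The case containing $a$ does not spill at $c$, so the height of $g$ in place of $a$ would be its offset. The height of $a$ is either its own, larger, offset or at least $sE+1$. So again $a$ is exposed, which is impossible.

For negative offsets, negate the offsets of the candidates for $g$ and let $a$ be the greatest mark below $g$. ∎

**The number of marked zones.**

**Lemma 19.** *There are no ordinary zones $c^-<c<c^+$ such that $w(c^-)<w(c)$, $w(c^+)<w(c)$, and $c$ is the only marked zone strictly between $c^-$ and $c^+$.*

*Proof.* Suppose that there are such zones, and let $\sigma$ be either of the two mutually inverse shifts at level $0$ on zone $c$. By Lemma 18(2), $\sigma$ moves the root of every mark in $c$, and hence the mark itself. We show that $f$ accepts $\sigma z$ for every $z=(p^t,y)\in B$. Since this holds for both choices of $\sigma$, it contradicts Lemma 16.

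If $\sigma$ moves the root of no feature of $z$, then the cost is unchanged. The cost is also unchanged if $z$ spills at $c$, because the offsets that move stay within $[-R,R]$, where the height is then constant. In both situations $\sigma z\in\Gamma$ by (D).

So assume that $z$ does not spill at $c$, and that $\sigma$ moves the root of some $a\in p$. The new root is outside $F$, so $\sigma a\notin F$. Every feature of $\sigma z$ has $\sigma p$ as its second entry, so none of them belongs to $F$. All features of $\sigma z$ are therefore clear points of $G_t$. Those in zone $c$ have offsets of absolute value greater than $\rho$. Each of them thus lies above all the marks of zone $c$ or below all of them, according to the sign of its offset.

We will replace the features of $\sigma z$ in zone $c$ by distinct clear points of $G_0$. The replacement will preserve their $P$-intervals and the set of boundaries at which the case is wrong, and it will produce a case cheaper than $z$. That case has stage greater than $t$, so $f$ accepts it by Lemma 15, and hence accepts $\sigma z$.

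The features outside zone $c$ keep the costs that they have in $z$. By Lemma 18(2), in any ordinary zone $c'$ the points $(c',\pm b)$ with $b=m+1,\dots,E$ are clear. There are $s$ of them above all marks of that zone, and $s$ below. We distinguish two situations.

1. *Some feature of $z$ in zone $c$ has an offset of absolute value greater than $E$.* Replace the features of $\sigma z$ in zone $c$ by distinct points $(c,\pm b)$ with $m<b\le E$, keeping the signs of their offsets. Zones and $P$-intervals are preserved. The new heights in zone $c$ sum to at most $sE$, whereas those of $z$ sum to at least $sE+1$.

2. *All features of $z$ in zone $c$ have offsets in $[-E,E]$.* Since $E<\rho$, the shift sends them all to the same side of the marks of zone $c$. If it sends them above, replace them by distinct points $(c^+,-b)$ with $m<b\le E$. If it sends them below, use distinct points $(c^-,b)$ instead. No mark separates the old positions from the new ones. The case is wrong at neither boundary of $c$, so the number of replaced features is even, and the parity at every boundary is preserved. Each replaced feature is now cheaper than it was in $z$, because its weight has dropped and heights are less than $W$. ∎

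**Lemma 20.** *Fewer than $63M^3$ zones are marked.*

*Proof.* Strictly between two zones of equal weight in $\{1,\dots,N-1\}$ there is a zone of smaller weight. Call a maximal interval of ordinary zones a *run*. Call a zone in a run *enclosed* if the run contains zones of smaller weight on both sides of it.

Suppose that some marked zone is enclosed, and choose such a zone $c$ of greatest weight. Let $c^-$ and $c^+$ be the nearest zones of smaller weight on its two sides. By the first observation, every zone other than $c$ strictly between them has weight greater than $w(c)$. Such a zone is enclosed, so by the choice of $c$ it is unmarked. This contradicts Lemma 19.

Hence, within its run, each marked ordinary zone has no lighter zone to its left, or none to its right. By the first observation, zones of the same kind in one run have distinct weights. So a run contains at most $2\lambda$ marked zones. There are at most $7M^2$ special zones, and fewer runs than special zones. The number of marked zones is therefore less than $7M^2(2\lambda+1)=7M^2(4M+5)\le63M^3$. ∎

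**Two indistinguishable cases.**

*End of the proof of Theorem 13.* Call boundary $v$ *open* if neither zone $v-1$ nor zone $v$ contains an exposed mark. By Lemma 17, all but at most $2M$ of the $N$ boundaries are open. For open $v$, consider the following points of $G_0$:
$$\alpha_v=(v-1,R+m+1),\qquad\alpha_v'=(v-1,R+m+2),\qquad\beta_v=(v,-R-m-1).$$
By Lemma 18(1), they are clear and lie in a single $P$-interval $I_v$.

The intervals $I_v$ increase weakly with $v$. If $v<v'$ and $I_v\ne I_{v'}$, then one of the zones $v,\dots,v'-1$ is marked. So, by Lemma 20, there are at most $63M^3$ distinct intervals $I_v$.

For each such interval $I$, let $v$ and $v'$ be the least and greatest open boundaries with $I_v=I_{v'}=I$. Put $\alpha_v$ and $\alpha_v'$ into a set $x^0$, and put $\alpha_v$ and $\beta_{v'}$ into a set $x^1$. The two sets are non-empty and $P$-equivalent, and each has at most $126M^3\le s$ elements.

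The set $x^0$ has an even number of features in every zone, so $(x^0,0)$ is wrong at no boundary. Below an open boundary $v$, the set $x^1$ has one feature from $I_v$, two from each earlier interval, and none from later ones. So $(x^1,1)$ is wrong at no open boundary.

Both cases are therefore admissible, and their features are clear points of $G_0$. By Lemma 15, $f$ accepts both. This is impossible, since they are $P$-equivalent and have opposite outcomes.

Hence at least $M$ cases are marked, and Lemma 14 gives a hard distribution. ∎

## 6 A cumulative classifier for the reversal class

We now show that the exponential dependence on the VC dimension in Theorem 13 is of the right kind. The classifier below starts from a default outcome and applies nested exceptions. It is an instance of the nested differences of Helmbold, Sloan and Warmuth (1990).

**Theorem 21.** *For all $s,n\ge1$, we have $\varepsilon_{\rm cm}(\mathcal H_s,n)\le s/(n+1)$.*

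*Proof.* Write $x(j)$ for the $j$th smallest feature of $x$, or $\infty$ if there is none. Given $D$, let $A_0=X_s$. For $j=1,\dots,s$, let $\theta_j$ be the largest finite value of $x(j)$ over the cases $(x,y)\in D$ with $x\in A_{j-1}$ and $y\equiv j\pmod2$, or $0$ if there is none. Put
$$A_j=\{x\in A_{j-1}:x(j)\le\theta_j\}.$$
The *depth* of $x$ is the largest $j$ with $x\in A_j$. The classifier predicts the parity of the depth.

Suppose that we add a case $(x,y)$ of depth $j$ with $y\equiv j$. By induction on $i$, no $\theta_i$ changes. For $i\le j$ we already have $x(i)\le\theta_i$. For $i=j+1$ the outcome has the wrong parity. For $i>j+1$ we have $x\notin A_{i-1}$. So the classifier is cautiously monotonic.

Next let $h_u$ fit $D$. By induction on $j$, we have $\theta_j\le u$, and every member of $A_j$ has at least $j$ features not exceeding $u$. Indeed, a case that contributes to $\theta_j$ has at least $j-1$ such features, and its outcome forces one more. Now suppose that a case of $D$ has depth $j$ and outcome $y\not\equiv j$. It has at least $j+1$ features, so it contributes to $\theta_{j+1}$ and lies in $A_{j+1}$, a contradiction. So the classifier fits $D$.

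Finally, choose one case attaining each non-zero $\theta_j$. Deleting any other case changes no threshold, so at most $s$ cases are surprising. Among $n+1$ independent draws, at most $s$ are therefore mispredicted from the others. By symmetry, the expected error is at most $s/(n+1)$. ∎

**Corollary 22.** *For $s\ge126$ and $n\ge32$,*
$$\Omega\Big(\frac{\min\{s^{1/3},\log n\}}n\Big)\le\varepsilon_{\rm cm}(\mathcal H_s,n)\le O\Big(\frac{\min\{s,\log(ns)\}}n\Big),$$
*whereas $\varepsilon(\mathcal H_s,n)\le2\log_2(2s)/n$. In particular, for every $d\ge16$ there is a class $\mathcal H$ of VC dimension at most $d$ such that, for all $n\ge32$,*
$$\varepsilon_{\rm cm}(\mathcal H,n)=\Omega\big(\min\{2^{d/6},\log n\}/n\big).$$

*Proof.* For the lower bound, apply Theorem 13 with the largest $M$ that it allows. The upper bounds on $\varepsilon_{\rm cm}$ come from Theorem 21 and from the classifier that returns the least fitting cut-off date. The latter is cautiously monotonic by Example 3, and its error is bounded by Theorem 4(3) and Lemma 6. The bound on $\varepsilon$ follows from Theorem 4(1) and Lemma 6. For the last claim, take $s=\lfloor2^{d/2-1}\rfloor$. ∎

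Let $\operatorname{Price}(n)$ be the supremum of $\varepsilon_{\rm cm}(\mathcal H,n)/\varepsilon(\mathcal H,n)$ over all classes on countable domains whose VC dimension is finite and at least $2$.

**Corollary 23.** *As $n\to\infty$,*
$$\Omega\Big(\frac{\log n}{\log\log n}\Big)\le\operatorname{Price}(n)\le O(\log n).$$

*Proof.* For the lower bound, take $s=\lceil\log_2^3n\rceil$ in Corollary 22. Then $\varepsilon_{\rm cm}(\mathcal H_s,n)=\Theta(\log n/n)$, while $\varepsilon(\mathcal H_s,n)=O(\log\log n/n)$.

For the upper bound, well-order $\mathcal H$ and return its first fitting member. This classifier is cautiously monotonic, and by Theorem 4(3) its expected error is $O(\min\{1,d\log n/n\})$. Compare this with Theorem 4(2). ∎

## 7 Conclusion

We have shown that cautious monotonicity has a statistical price for deterministic classifiers on sets of cases, even when outcomes are noise-free and are governed by a single unknown number. For any constant $C$ and all sufficiently large $s$, a classifier that learns $\mathcal H_s$ with expected error at most $Cd/n$ for every $n$, where $d$ is the VC dimension, must sometimes revise its predictions after a case that it had predicted correctly. No choice of specificity order removes this price for cAA-CBR, and neither does any other deterministic repair of AA-CBR that satisfies the property. By the equivalences of Paulino-Passos and Toni (2020), the same price attaches to cut, cumulativity and rational monotonicity.

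Several questions remain open. Our hard distribution depends on the classifier, so the proof does not cover a classifier drawn at random from a family of cautiously monotonic ones. The class in Corollary 23 grows with $n$, and we do not know whether the ratio $\varepsilon_{\rm cm}/\varepsilon$ can be unbounded for one fixed class. Finally, a factor $\log\log n$ separates our two bounds on the price.
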